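# The Approximability of Normalized Modularity in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-sets algorithm of Chang, Liao, Chen and Liou divides $n$ points of a metric space into $K$ sets by climbing to a local optimum of an objective called the normalized modularity. Its authors asked whether the algorithm, or the objective itself, admits a performance guarantee. This leads to our first question:

> How close to the largest normalized modularity can an efficient algorithm get?

We show that the answer is a factor of $\min\{\sqrt n,\,n/K\}$. A deterministic polynomial-time choice of the initial partition achieves this factor up to a constant. Improving it by $n^{\epsilon}$ is NP-hard, both for every fixed $K\ge2$ and for $K$ growing as a power of $n$. Our second question is:

> Which metrics make the problem hard?

A cohesion matrix, unlike a kernel, may have negative eigenvalues. We show that for fixed $K$ the least eigenvalue determines the exponent of the best ratio. In particular, the resistance distance of a graph admits the ratio $O(\log n)$. For the geodesic distance of unweighted graphs of diameter three, the full lower bound holds under the Small Set Expansion Hypothesis.

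## I. Introduction

Partitional clustering is usually posed as an optimization problem and solved by local search. Since a local optimum can be poor, guarantees come from a careful choice of the starting point, as in $K$-means++ [3]. Kernel $K$-means [4] carries this kind of local search from Euclidean data to positive semi-definite similarity matrices. Many data sets, such as the nodes of a network, come with only a metric.

Chang et al. [1] developed a clustering theory for such data. They turn a metric into a *cohesion measure* and score a partition by its *normalized modularity*, which is the part of the dispersion of the data that the partition explains. Their $K$-sets algorithm increases this score with every move, even when the cohesion matrix is indefinite. The $K$-sets$^+$ algorithm [2] and kernel $k$-groups [5] optimize the same objective with a different rule for moving a point. The guarantee proved in [1], [2] is that any two output sets are clusters once the other sets are deleted. It does not compare the output with the optimum, and such a comparison is posed as extension (iii) in [1, Section VI]. A random partition achieves the ratio $(n-1)/(K-1)$ in expectation. We know of no better ratio for general metrics in the literature, and of no inapproximability result for the normalized modularity.

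Three related groups of objectives have been studied.

(i) *Modularity without normalization.* Charikar and Wirth [6] approximate the maximum correlation of a partition with signed weights within $O(\log n)$. Dinh, Li and Thai [7] exclude constant ratios for the Newman–Girvan modularity of a graph.

(ii) *Rayleigh quotients over $\{-1,0,1\}^n$.* Bhaskara et al. [8] obtain the ratio $\tilde O(n^{1/3})$, and Bonchi et al. [9] obtain $O(\sqrt n)$ by rounding an eigenvector. These problems allow points to be left unassigned, which a partition does not.

(iii) *Densest subgraphs with signed weights.* Yang et al. [10] prove hardness within $n^{1-\epsilon}$ by encoding cliques with positive and negative weights. This is the closest earlier lower bound, and our first reduction uses the same idea. As we shall see, the exponent changes in a metric space.

We first ask:

> How close to the largest normalized modularity can an efficient algorithm get?

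Section III gives a seeding algorithm with ratio $\min\{6\sqrt n,\,(n-1)/(K-1)\}$ (Theorem 7). Section IV shows that this is optimal up to a factor $n^\epsilon$ unless P = NP (Corollary 12). Both bounds are proved as functions of the optimal value, and the two functions match. We then ask:

> Which metrics make the problem hard?

The experiments in [1] use Euclidean, resistance and geodesic distances. Section V shows that for fixed $K$ the first two admit a logarithmic ratio (Theorem 14). The third is as hard as a general metric, under a stronger complexity assumption (Theorem 13).

Table I collects the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\Omega$, $n$, $K$ | The data points, their number, and the number of sets |
| $\bar d=n^{-2}\sum_{x,y}d(x,y)$ | The average distance |
| $\Gamma=(\gamma(x,y))$ | The cohesion matrix |
| $a(x)=\gamma(x,x)$ | The self-cohesion of $x$ |
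| $A$ | The sum of the $K-1$ largest self-cohesions |
| $W(S)$, $\Delta(x,S)$ | The dispersion of $S$, and the triangular distance |
| $R$, $R^*$ | The normalized modularity, and its maximum |
| $\rho(w)$ | The density of a core $w$ |
| $-\sigma$ | The least eigenvalue of $\Gamma$ |

## II. Normalized modularity in metric spaces

### A. The objective

Let $d$ be a metric on a set $\Omega$ of $n$ points, not identically zero, and let $2\le K\le n$. In statements about running time, distances are rational. Functions are extended to sets by summation, so that $a(S)=\sum_{x\in S}a(x)$ and $\gamma(S,T)=\sum_{x\in S}\sum_{y\in T}\gamma(x,y)$. The next two definitions are those of [1].

**Definition 1 (Cohesion matrix).** Let $D$ be the distance matrix and $\Pi=I-\mathbf 1\mathbf 1^T/n$. The *cohesion matrix* is $\Gamma=-\Pi D\Pi$.

**Definition 2 (Normalized modularity).** A partition of $\Omega$ into nonempty sets $S_1,S_2,\dots$ has *normalized modularity*
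$$R=\sum_k\frac{\gamma(S_k,S_k)}{|S_k|}.$$

We write $R^*$ for the maximum of $R$ over partitions into $K$ sets. An algorithm has *ratio* $r$ if it always returns a partition into $K$ sets with $R\ge R^*/r$. The dispersion of a set and the triangular distance are
$$W(S)=\frac{d(S,S)}{|S|},\qquad \Delta(x,S)=\frac{2d(\{x\},S)-W(S)}{|S|}.$$

We use the following results from [1, Proposition 4, Lemma 13 and Theorem 14].

**Fact 3.**

(i) $\Gamma$ is symmetric, $\Gamma\mathbf 1=0$, $a(x)\ge0$, and $\gamma(x,y)\le a(x)$ for all $x,y$.

(ii) $\Delta(x,S)\ge0$, and $\sum_{x\in S}\Delta(x,S)=W(S)$.

(iii) $R=W(\Omega)-\sum_kW(S_k)$, where $W(\Omega)=a(\Omega)=n\bar d$.

(iv) Every move of the $K$-sets algorithm increases $R$.

By (iii), maximizing $R$ and minimizing the total dispersion have the same optimal partitions. Approximation ratios do not pass from one problem to the other.

### B. Local optima

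Local optimality alone can lose a factor linear in $n$.

**Example 4 (Two labelings).** Let $n\ge8$ be a multiple of four. Give each point two labels $\phi(x),\psi(x)\in\{-1,1\}$, with each of the four combinations used equally often. For $x\ne y$ put
$$d(x,y)=4-\phi(x)\phi(y)-\tfrac2n\psi(x)\psi(y).$$
These distances lie in $[2.75,5.25]$, so they form a metric. A partition into $S$ and $S^c$ has
$$R=3-\frac2n+\frac{n\,\phi(S)^2+2\,\psi(S)^2}{|S|\,|S^c|}.$$
The last term is $n$ for the split by $\phi$ and $2$ for the split by $\psi$. Moving one point in the latter split lowers the term to $(n^2/2-n+2)/(n^2/4-1)<2$. Hence $K$-sets, and any other method that makes improving single-point moves, can stop with $R<5R^*/n$.

## III. A seeding algorithm

### A. Isolating points

To *isolate* a point is to remove it from a set with at least two points and make it a set of its own. Two partitions into $K$ sets arise in this way from the single set $\Omega$.

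- For $\mathcal P_1$, isolate $K-1$ points one after another. Each time, take a point with the largest triangular distance to the set that remains.
- For $\mathcal P_2$, isolate the $K-1$ points with the largest self-cohesions.

Appendix A proves the following lemma. The identity behind part (i) also appears in [2].

**Lemma 5.**

(i) Isolating a point never decreases $R$.

(ii) $R(\mathcal P_1)\ge\frac{K-1}{n-1}W(\Omega)\ge(K-1)\bar d$.

(iii) $R(\mathcal P_1)+R(\mathcal P_2)\ge A$.

### B. The algorithm

These two partitions are adequate unless some sets are far more cohesive than their individual points. Finding such sets is hard, as Section IV shows. Algorithm 1 instead finds a set $Z$ whose removal destroys all of them, together with a two-way split whose value is proportional to $a(Z)$.

It does so by walking from the center of the cube $[-1,1]^n$ along directions of large cohesion and freezing each coordinate that reaches the boundary. Freezing coordinates in this way is a device from discrepancy theory [11].

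---

**Algorithm 1: The seeding algorithm**

**Input:** A metric $d$ on $\Omega$, and the number $K$.

**Output:** A partition of $\Omega$ into $K$ sets.

**(0)** Form $\mathcal P_1$ and $\mathcal P_2$.

**(1)** For each power of two $\theta$ with $1\le\theta\le n$:

- **(a)** Put $M=\Gamma-\theta\,\mathrm{diag}(a)$, $f=0\in\mathbb R^\Omega$ and $Z=\emptyset$.
- **(b)** While some vector $v$ vanishes on $Z$ and has $v^TMv>0$, do the following. Choose the sign of $v$ so that $v^TMf\ge0$. Replace $f$ by $f+\tau v$, with the largest $\tau$ that keeps it in $[-1,1]^\Omega$. Put $Z=\{x:|f(x)|=1\}$.
- **(c)** For each $x\notin Z$ in turn, set $f(x)$ to whichever of $\pm1$ gives the larger $f^T\Gamma f$.
- **(d)** Split $\Omega$ by the sign of $f$, and isolate points until there are $K$ nonempty sets. Call the result $\mathcal Q_\theta$.

**(2)** Among all the partitions formed, return one with the largest $R$.

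---

The final set $Z$ bounds the value of $\mathcal Q_\theta$ from below and the optimum from above. The proof is in Appendix B.

**Lemma 6.** Let $Z$ be the set at the end of step (b) for a given $\theta$. Then

(i) $R(\mathcal Q_\theta)\ge\theta\,a(Z)/n$;

(ii) $R^*\le2\theta A+2a(Z)$.

If the first term in (ii) dominates, one of $\mathcal P_1,\mathcal P_2$ is within a factor $O(\theta)$ of the optimum. If the second dominates, $\mathcal Q_\theta$ is within a factor $O(n/\theta)$. Balancing the two gives our first main theorem, proved in Appendix C.

**Theorem 7.** Algorithm 1 runs in deterministic polynomial time. The normalized modularity $\hat R$ of its output satisfies

(i) $\displaystyle R^*\le\min\Big\{6\sqrt n,\ \frac{n-1}{K-1}\Big\}\,\hat R$;

(ii) $\displaystyle \hat R\ge\max\Big\{\frac A2,\ \frac{(R^*)^2}{18\,nA}\Big\}$.

By Fact 3(iv), the $K$-sets algorithm started from this output keeps both guarantees after any number of iterations.

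## IV. A matching lower bound

### A. Cores in a uniform background

Our hard instances hide $K-1$ small weighted graphs among many points that have no cluster structure of their own.

**Definition 8 (Core and planting).** A *core* of size $\mu$ is a symmetric $\mu\times\mu$ matrix $w$ with zero diagonal and entries in $[-1,1]$. Its *density* is
$$\rho(w)=\max_{T\ne\emptyset}\frac{w(T,T)}{|T|}\ge0.$$
A metric on $n\ge2K\mu$ points is a *planting* of $w$ if
$$d(x,y)=\ell(x)+\ell(y)-B(x,y)\qquad(x\ne y),\tag{1}$$
where $0\le\ell\le3/2$, the matrix $B$ is symmetric with zero diagonal, and

(P1) $B$ restricts to a copy of $w$ on each of $K-1$ disjoint sets $X_1,\dots,X_{K-1}$;

(P2) all other entries of $B$ are nonpositive, and their absolute values sum to at most $Kn$.

The optimum of a planting is governed by the density of its core, as Appendix D shows.

**Lemma 9.** Every planting of a core $w$ of size $\mu$ satisfies
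$$K\Big(\frac{\rho(w)}2-\frac{3\mu^2}n-5\Big)\le R^*\le K\Big(\rho(w)+\frac{\mu^2}n+4\Big).$$

The density can be nearly as large as $\mu$, while the error $\mu^2/n$ stays bounded up to $\mu=\sqrt n$. This is where the square root enters the lower bound.

### B. The hardness theorem

We rely on two published results. The second is needed only in Section V-A.

**Fact 10.** Let $0<\delta<1/2$.

(i) (Håstad [12], Zuckerman [13].) It is NP-hard to distinguish $m$-vertex graphs that have an independent set of size at least $m^{1-\delta}$ from those in which every independent set has size at most $m^\delta$.

(ii) (Manurangsi [14].) Assume the Small Set Expansion Hypothesis [15] and NP $\not\subseteq$ BPP. Consider bipartite graphs with $m$ vertices per side. No randomized polynomial-time algorithm distinguishes those that contain a complete bipartite subgraph with at least $m^{1-\delta}$ vertices per side from those that contain none with at least $m^\delta$ vertices per side.

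Fix an integer $c\ge2$ and a rational $\kappa\in[0,1)$, and let
$$K=\lceil c\,n^\kappa\rceil.\tag{2}$$
The choice $\kappa=0$ covers every fixed $K$. Our second main theorem and its corollary are proved in Appendix E.

**Theorem 11.** Let $K$ be as in (2), let $\beta\in(0,1)$ be rational with $\beta\le1-\kappa$, and let $\epsilon>0$ be sufficiently small. It is NP-hard to distinguish between
$$R^*\ge K\,n^{\beta-\epsilon}\qquad\text{and}\qquad R^*\le K\,n^{\max\{0,\,2\beta-1\}+\epsilon}.\tag{3}$$
This holds even when the nonzero distances take at most three values, all in $[2,4]$.

**Corollary 12.** Let $K$ be as in (2) and let $\epsilon>0$. Unless P = NP, no polynomial-time algorithm has ratio $n^{-\epsilon}\min\{\sqrt n,\,n/K\}$ for all large $n$.

Thus no choice of seeding, restarts or moves that takes polynomial time can improve the exponent in Theorem 7(i).

Theorem 7(ii) is tight as well. When the distances lie in $[2,4]$, we have $A=\Theta(K)$. On an instance with $R^*=Kn^\beta$, Algorithm 1 therefore finds the value $\Omega(Kn^{\max\{0,2\beta-1\}})$. By (3), this exponent is the best possible for every $\beta$.

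## V. Geodesic distances and positive semi-definite cohesion matrices

### A. Geodesic distances

The metrics in Theorem 11 use a tiny positive weight next to a large negative one. Distances in an unweighted graph are integers and cannot express this directly. We replace the tiny weights by slightly biased random signs, a device related to the one Tan [16] used for weighted bicliques. A bipartite matrix of signs can then be realized by the distances 1 and 3 against a background distance of 2. Appendix F gives the construction.

**Theorem 13.** Assume the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP. With the parameters of Theorem 11, no randomized polynomial-time algorithm distinguishes the two cases in (3), even when $d$ is the geodesic distance of an unweighted graph on $\Omega$ of diameter at most three. In particular, the ratio in Corollary 12 is unattainable for these metrics.

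### B. The role of the least eigenvalue

Let $-\sigma\le0$ be the least eigenvalue of $\Gamma$. As discussed in [4] and [1, Section V-C], the matrix $\Gamma+\sigma I$ is a kernel. The shift adds the same constant to the value of every partition into $K$ sets, so it preserves optimal partitions but not approximation ratios. The next theorem measures what is lost.

We extend Algorithm 1 by $n-1$ further candidates. Sort the points by a leading eigenvector of $\Gamma$, cut the list at any position, and isolate points until there are $K$ sets. The logarithmic loss in this kind of rounding is standard (see, e.g., [17]). Write $H_n=\sum_{j=1}^n1/j$. The proof is in Appendix G.

**Theorem 14.**

(i) The extended algorithm has ratio at most $2H_n\,(K-1+\sigma/\bar d)$.

(ii) Let $K$ be as in (2), and let $\beta>0$ be rational with $\kappa\le\beta\le1/2$. On metrics with $\sigma\le n^\beta\bar d$, the ratio $O(n^\beta\log n)$ is attainable in polynomial time. The ratio $n^{\beta-\epsilon}$ is NP-hard to attain on these metrics for every $\epsilon>0$.

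Euclidean distances [18] and resistance distances [19] are of negative type, which means that $\sigma=0$. For fixed $K$, the resistance distance of a graph therefore admits the ratio $O(\log n)$. Under the assumptions of Theorem 13, the geodesic distance does not admit $n^{1/2-\epsilon}$.

## VI. Conclusions

We determined, up to a factor $n^\epsilon$, the best polynomial-time guarantee for the normalized modularity of a metric space. The ratio is $\min\{\sqrt n,n/K\}$, and the $K$-sets algorithm attains it when started from the output of Algorithm 1. For fixed $K$, the polynomial loss is due entirely to the negative eigenvalues of the cohesion matrix.

Three questions remain open.

(i) *Many sets and a positive semi-definite matrix:* Theorem 14 is tight when $K$ is fixed or $\sigma/\bar d$ is at least of order $K$. We do not know the best ratio when $\sigma=0$ and $K$ is a power of $n$.

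(ii) *A weaker assumption for graphs:* Does Theorem 13 hold for deterministic algorithms under P $\ne$ NP alone?

(iii) *Random initial partitions:* Example 4 uses an adversarial start. We do not know the worst-case ratio of the $K$-sets algorithm from a random one.

## References

[1] C.-S. Chang, W. Liao, Y.-S. Chen and L.-H. Liou, "A mathematical theory for clustering in metric spaces," arXiv:1509.07755, 2015.

[2] C.-S. Chang, C.-T. Chang, D.-S. Lee and L.-H. Liou, "K-sets$^+$: a linear-time clustering algorithm for data points with a sparse similarity measure," arXiv:1705.04249, 2017.

[3] D. Arthur and S. Vassilvitskii, "k-means++: the advantages of careful seeding," *SODA*, 2007.

[4] I. Dhillon, Y. Guan and B. Kulis, "A unified view of kernel k-means, spectral clustering and graph cuts," technical report, University of Texas at Austin, 2004.

[5] G. França, M. L. Rizzo and J. T. Vogelstein, "Kernel k-groups via Hartigan's method," arXiv:1710.09859, 2017.

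[6] M. Charikar and A. Wirth, "Maximizing quadratic programs: extending Grothendieck's inequality," *FOCS*, 2004.

[7] T. N. Dinh, X. Li and M. T. Thai, "Network clustering via maximizing modularity: approximation algorithms and theoretical limits," *ICDM*, 2015.

[8] A. Bhaskara, M. Charikar, R. Manokaran and A. Vijayaraghavan, "On quadratic programming with a ratio objective," *ICALP*, 2012.

[9] F. Bonchi, E. Galimberti, A. Gionis, B. Ordozgoiti and G. Ruffo, "Discovering polarized communities in signed networks," *CIKM*, 2019.

[10] Y. Yang, L. Chu, Y. Zhang, Z. Wang, J. Pei and E. Chen, "Mining density contrast subgraphs," *ICDE*, 2018.

[11] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, 1981.

[12] J. Håstad, "Clique is hard to approximate within $n^{1-\epsilon}$," *Acta Mathematica*, vol. 182, 1999.

[13] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, 2007.

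[14] P. Manurangsi, "Inapproximability of maximum edge biclique, maximum balanced biclique and minimum k-cut from the Small Set Expansion Hypothesis," *ICALP*, 2017.

[15] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," *STOC*, 2010.

[16] J. Tan, "Inapproximability of maximum weighted edge biclique and its applications," *TAMC*, 2008.

[17] B. Bollobás and V. Nikiforov, "Hermitian matrices and graphs: singular values and discrepancy," *Discrete Mathematics*, vol. 285, 2004.

[18] I. J. Schoenberg, "Metric spaces and positive definite functions," *Transactions of the AMS*, vol. 44, 1938.

[19] D. J. Klein and M. Randić, "Resistance distance," *Journal of Mathematical Chemistry*, vol. 12, 1993.

## Appendix A

This appendix proves Lemma 5.

(i) Let $x\in S$ and $s=|S|\ge2$. Then $W(S\setminus\{x\})=(sW(S)-2d(\{x\},S))/(s-1)$, so
$$W(S)-W(S\setminus\{x\})=\frac{s}{s-1}\Delta(x,S)\ge0.\tag{4}$$
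Since $W(\{x\})=0$, the claim follows from Fact 3(iii).

(ii) By Fact 3(ii), the largest $\Delta(x,S)$ with $x\in S$ is at least $W(S)/s$. By (4), isolating that point multiplies the dispersion of the remaining set by at most $(s-2)/(s-1)$. The product of these factors over $s=n,n-1,\dots,n-K+2$ is $(n-K)/(n-1)$. Now apply Fact 3(iii).

(iii) Let $T$ be the set of points isolated in $\mathcal P_2$. By Fact 3(i),
$$\gamma(T^c,T^c)=-\gamma(T^c,T)\ge-(K-1)\,a(T^c).$$
The points of $T^c$ have the smallest self-cohesions, so $a(T^c)/|T^c|\le a(\Omega)/n=\bar d$. Hence $R(\mathcal P_2)\ge A-(K-1)\bar d$. Adding (ii) completes the proof. ∎

## Appendix B

This appendix proves Lemma 6.

(i) In each pass through step (b), the vector $v$ is nonzero and is supported on coordinates with $|f(x)|<1$. So $\tau$ is positive and finite, and $Z$ gains at least one point. Moreover,
$$(f+\tau v)^TM(f+\tau v)=f^TMf+2\tau\,v^TMf+\tau^2v^TMv\ge f^TMf.$$
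The walk starts at $0$, so it ends with $f^TMf\ge0$. That is,
$$f^T\Gamma f\ge\theta\sum_xa(x)f(x)^2\ge\theta\,a(Z).$$
The diagonal of $\Gamma$ is nonnegative, so $f^T\Gamma f$ is convex in each coordinate separately. Step (c) therefore does not decrease it.

Let $S=\{x:f(x)=1\}$ after step (c). Its indicator vector is $(\mathbf 1+f)/2$, and $\Gamma\mathbf 1=0$. Hence
$$\gamma(S,S)=\gamma(S^c,S^c)=f^T\Gamma f/4\ge0.$$
If both sets are nonempty, the split has
$$R=\frac{n}{|S|\,|S^c|}\cdot\frac{f^T\Gamma f}4\ge\frac{f^T\Gamma f}{n}\ge\frac{\theta\,a(Z)}n.$$
Otherwise $f^T\Gamma f=0$, so $a(Z)=0$. The one-set partition has $R=0$ and satisfies the same bound. By Lemma 5(i), the bound still holds after step (d).

(ii) When step (b) ends, $v^TMv\le0$ for every $v$ that vanishes on $Z$. For any set $S$, taking $v$ to be the indicator of $S\setminus Z$ gives
$$\gamma(S\setminus Z,S\setminus Z)\le\theta\,a(S\setminus Z)\le\theta\,a(S).$$
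Every other ordered pair in $S\times S$ contains a point $z\in Z$, and its cohesion is at most $a(z)$. Each $z$ lies in at most $2|S|$ such pairs. Thus
$$\frac{\gamma(S,S)}{|S|}\le\theta\max_{x\in S}a(x)+2a(S\cap Z).$$
Sum this over the sets of an optimal partition. The $K$ maxima are attained at distinct points, so they add up to at most $KA/(K-1)\le2A$. ∎

## Appendix C

This appendix proves Theorem 7.

We begin with the running time. There are $O(\log n)$ values of $\theta$, and step (b) makes at most $n$ passes for each. Apply symmetric Gaussian elimination to the submatrix of $M$ indexed by $Z^c$. It either shows that this submatrix is negative semi-definite or gives an integer vector $v$ with $v^TMv>0$. The bit length of $v$ is polynomial and does not depend on $f$. Since $\tau=(\pm1-f(x))/v(x)$ for some $x$, a pass multiplies a common denominator of $f$ by $|v(x)|$. All numbers therefore keep polynomial length.

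By Lemma 5(iii), $\hat R\ge A/2$. By Lemma 6, every $\theta$ used in the algorithm satisfies
$$R^*\le2\theta A+\frac{2n}\theta\hat R.\tag{5}$$

(i) Take a power of two $\theta\in(\sqrt n/2,\sqrt n]$. Then (5) gives $R^*\le(4\theta+2n/\theta)\hat R$. The factor is convex in $\theta$ and equals $6\sqrt n$ at both ends of the interval, so it is at most $6\sqrt n$. The other bound follows from $R^*\le W(\Omega)$ and Lemma 5(ii).

(ii) If $R^*<3A$, then $(R^*)^2/(18nA)<A/2\le\hat R$. Suppose that $R^*\ge3A$. Since $R^*\le a(\Omega)\le nA$, the algorithm uses some $\theta$ between $R^*/(6A)$ and $R^*/(3A)$. The concave function $\theta(R^*-2\theta A)$ equals $(R^*)^2/(9A)$ at both of these values. Hence (5) gives
$$\hat R\ge\frac{\theta(R^*-2\theta A)}{2n}\ge\frac{(R^*)^2}{18nA}.\qquad∎$$

## Appendix D

This appendix proves Lemma 9.

From (1),
$$W(S)=2\ell(S)-\frac{2\ell(S)}{|S|}-\frac{B(S,S)}{|S|}.$$
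By Fact 3(iii), every partition therefore has
$$R=\sum_{k=1}^K\frac{2\ell(S_k)}{|S_k|}-\frac{2\ell(\Omega)}n+\sum_{k=1}^K\frac{B(S_k,S_k)}{|S_k|}-\frac{B(\Omega,\Omega)}n.\tag{6}$$
The first two terms together lie in $[-3,3K]$. Let $b=\sum_{x,y}|B(x,y)|$. By (P1) and (P2), $b\le K(\mu^2+n)$.

For the upper bound, (P2) gives, for every set $S$,
$$B(S,S)\le\sum_jB(S\cap X_j,S\cap X_j)\le\rho(w)|S|.$$
So (6) is at most $3K+K\rho(w)+b/n$, which is the claimed bound.

For the lower bound, let $S_j\subseteq X_j$ attain the density for $j=1,\dots,K-1$, and let $S_K$ contain all other points. Then $|S_K|\ge n/2$, so (6) is at least
$$-3+(K-1)\rho(w)-\frac{2b}n-\frac bn.$$
The claim follows because $K-1\ge K/2$ and $3\le2K$. ∎

## Appendix E

This appendix proves Theorem 11 and Corollary 12. We first turn a gap in density into a gap in $R^*$.

**Lemma 15.** Take the parameters of Theorem 11, and a rational $\delta>0$ with $3\delta<\min\{\epsilon,1-\beta\}$. For a core $w$ of size $\mu$, put $n=\lceil(4c\mu)^{1/\beta}\rceil$. Then $\mu\le n^\beta$ and $n\ge2K\mu$. For large $\mu$, every planting of $w$ on $n$ points satisfies

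(i) the first inequality in (3), if $\rho(w)\ge\mu^{1-3\delta}$;

(ii) the second inequality in (3), if $\rho(w)\le\mu^{3\delta}$.

**Proof.** We have $\mu\le n^\beta/(4c)$ and $K\le2cn^\kappa$, so $2K\mu\le n^{\kappa+\beta}\le n$. Also $\mu=\Theta(n^\beta)$.

In case (i), $\rho(w)=\Omega(n^{\beta-3\delta\beta})$. This exponent exceeds each of $0$, $2\beta-1$ and $\beta-\epsilon$. The lower bound in Lemma 9 gives the claim.

In case (ii), Lemma 9 gives $R^*\le K(n^{3\delta}+n^{2\beta-1}+4)$, and $3\delta<\epsilon$. ∎

**Proof of Theorem 11.** Let $G$ be an instance of Fact 10(i) with $m$ vertices, where $\delta$ is as in Lemma 15 and $m$ is large. Put $t=\lceil m^\delta\rceil$. Define a core of size $\mu=m$ by setting, for $x\ne y$,
$$w(x,y)=\begin{cases}-1&\text{if $xy$ is an edge of }G,\\ 1/t&\text{otherwise.}\end{cases}$$

If $G$ has an independent set of size at least $m^{1-\delta}$, then
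$$\rho(w)\ge\frac{m^{1-\delta}-1}{t}\ge\mu^{1-3\delta}.$$

Suppose instead that every independent set has size at most $m^\delta\le t$. By Turán's theorem, a vertex set $T$ that spans $e$ edges contains an independent set of size at least $|T|^2/(2e+|T|)$. Hence $|T|^2/t\le2e+|T|$, and
$$w(T,T)\le\frac{|T|^2}t-2e\le|T|.$$
So $\rho(w)\le1$.

Take $n$ as in Lemma 15. Let $B$ consist of $K-1$ disjoint copies of $w$, with zeros elsewhere, and let $\ell\equiv3/2$. The distances in (1) are $3-1/t$, $3$ and $4$. They lie in $[2,4]$ and so form a metric. This metric is a planting of $w$ and is built in polynomial time. Lemma 15 completes the reduction. ∎

**Proof of Corollary 12.** We may assume that $\epsilon$ is small. Apply Theorem 11 with $\beta=\min\{1/2,1-\kappa\}$ and with $\epsilon/3$ in place of $\epsilon$. The two cases are $R^*\ge Kn^{\beta-\epsilon/3}$ and $R^*\le Kn^{\epsilon/3}$.

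The ratio in the corollary is at most $n^{\beta-\epsilon}$. An algorithm with that ratio would return $R\ge Kn^{2\epsilon/3}$ in the first case, and would thus distinguish the two. ∎

## Appendix F

This appendix proves Theorem 13.

Let $G$ be an instance of Fact 10(ii) with sides $U$ and $V$ of size $m$, where $\delta$ is as in Lemma 15 and $m$ is large. Let $t$ be the least power of two with $t\ge m^\delta$, and put $\eta=1/(4t)$.

Define a random core $w$ on $U\cup V$, of size $\mu=2m$. Its entries within $U$ and within $V$ are zero. For $x\in U$ and $y\in V$, put $w(x,y)=-1$ if $xy$ is not an edge. If $xy$ is an edge, let $w(x,y)\in\{-1,1\}$ have mean $\eta$, independently for different edges.

**Lemma 16.** With probability $1-o(1)$, we have $\rho(w)\ge\mu^{1-3\delta}$ in the first case of Fact 10(ii), and $\rho(w)\le\mu^{3\delta}$ in the second.

**Proof.** In the first case, let $U'\times V'$ be complete with $|U'|=|V'|=h\ge m^{1-\delta}$. By Hoeffding's inequality, $w(U',V')\ge\eta h^2/2$ except with probability at most $\exp(-\eta^2h^2/8)=o(1)$. The set $U'\cup V'$ then shows that $\rho(w)\ge\eta h/2\ge\mu^{1-3\delta}$.

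In the second case, put $u=12\eta^{-2}\ln m$, so that $u\ge2t$. Consider $U'\subseteq U$ and $V'\subseteq V$ of sizes $p,q\ge u$, with $z$ non-edges between them.

The $t$ vertices of $U'$ with the fewest non-neighbors in $V'$ have at most $tz/p$ such non-neighbors in total. They have fewer than $t\le q/2$ common neighbors. Hence $tz/p\ge q/2$, that is, $z\ge2\eta pq$.

The mean of $w(U',V')$ is therefore at most $\eta pq-z\le-\eta pq$. By Hoeffding's inequality,
$$\Pr[w(U',V')>0]\le e^{-\eta^2pq/2}\le m^{-6\max\{p,q\}}\le m^{-3(p+q)}.$$
There are at most $m^{p+q}$ pairs of sets with sizes $p$ and $q$. By a union bound, with probability $1-o(1)$ we have $w(U',V')\le0$ whenever $p,q\ge u$.

If $\min\{p,q\}<u$, then $w(U',V')\le pq\le u(p+q)$. Since $w(T,T)=2w(T\cap U,T\cap V)$, it follows that $\rho(w)\le2u=O(m^{2\delta}\log m)$. For large $m$ this is at most $\mu^{3\delta}$. ∎

**Proof of Theorem 13.** By Lemmas 15 and 16, it suffices to build a graph whose geodesic distance is a planting of $w$, with $n$ as in Lemma 15. Its vertices are

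- $K-1$ copies $X_j=U_j\cup V_j$ of $U\cup V$;
- $K+1$ *hubs* $h_U,h_V,h_1,\dots,h_{K-1}$;
- a set $Y$ that brings the total to $n$.

Its edges are as follows.

- A vertex $x\in U_j$ is joined to $y\in V_j$ when $w(x,y)=1$.
- The hubs form a clique, and each hub is joined to all of $Y$.
- The hub $h_U$ is joined to every $U_j$, and $h_V$ is joined to every $V_j$.
- The hub $h_j$ is joined to $U_j$ and to every $V_i$ with $i\ne j$.

Thus each hub is joined to exactly one side of each copy. There are three kinds of pairs.

1. Let $x\in U_j$ and $y\in V_j$. They have no common neighbor, and $x,h_U,h_V,y$ is a path. Their distance is $1$ if $w(x,y)=1$ and $3$ otherwise, so it equals $2-w(x,y)$.
2. Any other two non-hubs are nonadjacent and have a hub as a common neighbor. Their distance is $2$.
3. A hub is at distance $1$ from its neighbors, which include all other hubs. It is at distance $2$ from the remaining $(K-1)m$ vertices.

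So the diameter is at most three. Equation (1) holds with $\ell=0$ on the hubs and $\ell=1$ elsewhere. The matrix $B$ equals $w$ on each $X_j$. It equals $-1$ between two distinct hubs and between a hub and a non-neighbor, and it is zero otherwise.

The number of these additional entries $-1$ is
$$K(K+1)+2(K+1)(K-1)m\le\frac{Kn}2+\frac{Kn}2,$$
because $n\ge2K\mu=4Km$. Hence (P1) and (P2) hold.

The statement about ratios follows as in the proof of Corollary 12. ∎

## Appendix G

This appendix proves Theorem 14.

(i) Let $\lambda$ be the largest eigenvalue of $\Gamma$, with unit eigenvector $v$. The trace of $\Gamma$ is positive, so $\lambda>0$ and $v\perp\mathbf 1$. Write $\mathbf 1_S$ for the indicator vector of $S$. Then
$$\gamma(S,S)\le\lambda\|\Pi\mathbf 1_S\|^2=\lambda|S|\Big(1-\frac{|S|}n\Big).$$
Dividing by $|S|$ and summing over a partition gives
$$R^*\le(K-1)\lambda.\tag{7}$$

Order the points so that $v_1\ge\dots\ge v_n$. For $1\le j<n$, let $u_j$ be the unit vector in the direction of $\Pi\mathbf 1_{\{1,\dots,j\}}$. The split after position $j$ has normalized modularity $u_j^T\Gamma u_j$, and
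$$u_j^Tv=\frac{v_1+\dots+v_j}{\sqrt{j(n-j)/n}}=-\frac{v_{j+1}+\dots+v_n}{\sqrt{j(n-j)/n}}.$$

Let $g=\max_ju_j^Tv$. The first expression shows that $v_j\le g/\sqrt j$ whenever $v_j>0$. The second shows that $|v_{j+1}|\le g/\sqrt{n-j}$ whenever $v_{j+1}<0$. Summing the squares gives $1\le2g^2H_n$.

The matrix $\Gamma+\sigma I-\lambda vv^T$ is positive semi-definite. By Lemma 5(i), the value $\hat R$ returned by the extended algorithm therefore satisfies
$$\hat R\ge\lambda g^2-\sigma\ge\frac{\lambda}{2H_n}-\sigma.$$
Lemma 5(ii) gives $\hat R\ge(K-1)\bar d$. Combining these bounds with (7),
$$R^*\le2H_n\big((K-1)\hat R+(K-1)\sigma\big)\le2H_n\Big(K-1+\frac\sigma{\bar d}\Big)\hat R.$$
In finite precision, it suffices to use a unit vector orthogonal to $\mathbf 1$ within distance $1/\sqrt{8H_n}$ of $v$. This at most halves the lower bound on $g$, and changes only the constant.

(ii) Since $K=O(n^\beta)$, the upper bound follows from (i).

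For the lower bound, note that $\kappa+\beta\le1$, so Theorem 11 applies. The metrics built in its proof have $\Gamma=3\Pi+\Pi B\Pi$, where $B$ is block diagonal with blocks of size at most $\mu$ and entries in $[-1,1]$. Hence $\sigma\le\mu\le n^\beta$. They also have $\bar d\ge1$, so they belong to the stated class.

As $\beta\le1/2$, the two cases in (3) differ by the factor $n^{\beta-2\epsilon}$, and $\epsilon$ can be taken arbitrarily small. ∎
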